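\documentclass[aps,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\av}{av}

\begin{document}

\title{Exact optimal learning curve for masked language modeling\\ on a random Potts model with a large vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A layer of factored self-attention has the conditionals of a generalized Potts model, with couplings $J$ between positions and $U$ between colors. Its learning curve was previously computed for a Gaussian surrogate in which $U$ is known. Here we treat the discrete model with both matrices unknown. We draw $J$ and $U$ with Gaussian entries, fix any inverse temperature $\beta$, and let the sequence length $L$, the vocabulary size $C$ and the number $M$ of training sequences grow proportionally. For any fixed positive fraction of masked words, we prove a closed formula for the smallest test loss that any learner can reach. The formula has a sharp threshold at $M=C/\beta^2$, which does not depend on $L$. Below it, no learner improves on uniform guessing in the limit. Above it, the optimum is attained in polynomial time by one layer of factored attention with signed weights and a bias. Its weights are obtained by projecting and rescaling the direction in which gradient flow leaves the origin.
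\end{abstract}

\maketitle

\paragraph*{Introduction.}
In masked language modeling (MLM), a network learns from raw sequences by filling in words that have been hidden from it~\cite{bert}. Rende, Gerace, Laio and Goldt~\cite{rende} proposed a physical model of this task. Sentences are drawn from a Potts model in which a matrix $J$ couples positions and a matrix $U$ couples colors, or words. They showed that the conditionals of this model are those of one layer of \emph{factored} attention~\cite{bhatta}, where $J$ plays the role of the attention map and $U$ that of the value matrix. They then asked how many sentences are needed to learn it. Their replica calculation answers this after replacing the words by Gaussian variables, fixing $U$ to the identity, and exchanging the cross-entropy for a square loss.

These steps remove a central difficulty of training attention: the attention map and the values have to be found together. A learner that does not know which words go together has little evidence about which positions interact, and conversely. Exact learning curves are now available for masked linear regression~\cite{wortsman}, masked autoencoders on spiked data~\cite{medina}, masked models that memorize uniform data~\cite{elgorni}, and supervised attention on Gaussian tokens~\cite{cui}. They had been computed earlier with replicas for the inverse Ising problem~\cite{opper}. Vocabulary-dependent scalings are known for a recall task~\cite{vural}. None of these results covers a Potts model in which both $J$ and $U$ are unknown. General guarantees for learning Potts models~\cite{wu,vuffray} are exponential in $\max_i\sum_j|J_{ij}|$, which is of order $\sqrt L$ for the dense couplings considered here.

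We determine the optimal learning curve of the discrete model, under the cross-entropy loss, for Gaussian $J$ and $U$ and a vocabulary proportional to the sequence length. Learning the two matrices together produces a phase transition. We first show that one layer of factored attention learns the model beyond the transition. We then show that, when a positive fraction of the words is masked, no architecture or algorithm does better at any ratio $M/L$. The proofs do not use the replica method and are given in the supplemental material.

\paragraph*{A generalized Potts model with two unknown matrices.}
A sentence is a sequence $s\in\{1,\dots,C\}^L$ drawn from
\begin{equation}\label{eq:potts}
P(s)\propto e^{H(s)},\qquad H(s)=\beta\sum_{i<j}J_{ij}\,U(s_i,s_j).
\end{equation}
Both matrices are symmetric and $J_{ii}=0$. The entries $J_{ij}\sim\mathcal N(0,1/L)$, $i<j$, and $U_{ab}\sim\mathcal N(0,1)$, $a\le b$, are independent. This combines the position couplings of the replica calculation of Ref.~\cite{rende} with the color couplings of its simulations. The matrices are drawn once. The learner knows $\beta$ and receives $M$ independent sentences. Throughout, $\beta>0$ is fixed and
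\begin{equation}\label{eq:limit}
L\to\infty,\qquad M/L\to\alpha\in(0,\infty),\qquad C/L\to\gamma\in(0,\infty).
\end{equation}
We write $\av$ for a uniform average. We use the norms $|A|^2=L^{-1}\sum_{i\ne j}A_{ij}^2$ for positions and $|V|^2=\av_{ab}V_{ab}^2$ for colors, so that $|J|,|U|\to1$. For arrays we set $|W|^2=L^{-1}\sum_{i\neq j}\av_{ab}W_{ij}(a,b)^2$. The corresponding inner products are written $(\cdot,\cdot)$, and $\|\cdot\|$ is the operator norm.

\paragraph*{Masked language modeling with factored attention.}
To test a predictor $\hat p$, we draw a fresh sentence, a uniform site $i$, and a uniform set $B$ of $k$ other sites that are left visible. The test loss is
\begin{equation}
\epsilon_g=-\EE_{s,i,B}\log\hat p_i(s_i\mid s_B).
\end{equation}
We call $t=k/(L-1)$ the visible fraction. BERT uses $t\approx0.85$~\cite{bert}, and the single mask of Ref.~\cite{rende} is $t=1$. Uniform guessing has loss $\log C$. One layer of factored attention with a bias predicts
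\begin{equation}\label{eq:layer}
\hat p_i(a\mid s_B)\propto\exp\Big(\sum_{j\in B}A_{ij}V(a,s_j)-b_i(a)\Big).
\end{equation}
We take $A$ symmetric with zero diagonal. As in the replica calculation of Ref.~\cite{rende}, its entries may have either sign. We take $V$ in the space $\bbV$ of symmetric matrices with zero row sums, the usual zero-sum gauge.

The start of training is governed by one linear map built from the data,
\begin{equation}
(NV)_{ij}=\sum_{\mu=1}^MV(s_i^\mu,s_j^\mu),\qquad i<j,\quad V\in\bbV .
\end{equation}
Indeed, for $b=0$ the training loss averaged over masks equals
\[
\log C-\frac{2t}{ML}\sum_{i<j}A_{ij}(NV)_{ij}+O(|A|^2|V|^2).
\]
For $t>0$, gradient flow linearized at the origin is therefore $\dot A=NV$, $\dot V=N^{\top}A$, up to a rescaling of time. Let $(\hat A,\hat V)$ be the leading pair of singular vectors of $N$, with $|\hat A|=|\hat V|=1$. If the scale of a Gaussian initialization is sent to zero and then time to infinity, the weights align with $\pm(\hat A,\hat V)$, as they do in linear networks~\cite{saxe}.

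\paragraph*{Factored attention learns the model beyond a sharp threshold.}
Put $x=\beta^2\alpha$. For $x>\gamma$, define
\begin{equation}\label{eq:q}
q_J=\frac{x^2-\gamma^2}{x(x+1)},\qquad q_U=\frac{x^2-\gamma^2}{x(x+\gamma^2)} .
\end{equation}
For $x\le\gamma$, set $q_J=q_U=0$. The condition $x>\gamma$ reads $M>C/\beta^2$.

To turn $(\hat A,\hat V)$ into a predictor, we exclude localized weights and choose an amplitude. With $\omega=\log\log L$, consider the convex sets
\[
\cK_J=\{A:\|A\|\le3,\ \max|A_{ij}|\le\omega/\sqrt L\},\qquad
\cK_U=\{V\in\bbV:\|V\|\le3\sqrt C,\ \max|V_{ab}|\le\omega\}.
\]
Let $A^\circ$ and $V^\circ$ be the Euclidean projections of $\sqrt{q_J}\,\hat A$ and $\sqrt{q_U}\,\hat V$ onto them, and set
\begin{equation}\label{eq:weights}
A=\beta\sqrt{q_Jq_U}\,\frac{A^\circ}{|A^\circ|},\qquad V=\frac{V^\circ}{|V^\circ|},\qquad
b_i(a)=\frac t2\Big(\sum_jA_{ij}^2\Big)\av_bV_{ab}^2 .
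\end{equation}
This takes one singular value decomposition and two convex projections, hence polynomial time.

\begin{theorem}\label{thm:alg}
Consider the model \eqref{eq:potts} in the limit \eqref{eq:limit}, with $\beta^2\alpha>\gamma$. Up to a common sign, $(\hat A,J)\to\sqrt{q_J}$ and $(\hat V,U)\to\sqrt{q_U}$ in probability. For every $\eta>0$, with probability tending to one, the layer \eqref{eq:layer} with weights \eqref{eq:weights} satisfies
\[
\epsilon_g\le\log C-\tfrac12\,t\beta^2q_Jq_U+\eta\qquad\text{for all }0\le k\le L-1 .
\]
\end{theorem}

The overlaps \eqref{eq:q} are those of a rank-one matrix observed in independent Gaussian noise~\cite{bbp,bgn,miolane}. The work lies in showing that Potts sentences behave like such an observation of $J\otimes U$. Known channel universality~\cite{lesieur} requires independent noise on each entry, whereas the order $L^4$ entries of $N$ are functions of order $L^2$ interacting words. We control the marginals of $P$ by a truncated second moment and a cavity computation. We then treat $N$ as a sum of $M$ independent matrices, one per sentence, and apply sharp matrix concentration~\cite{bbvh,bvh}. Ref.~\cite{bcsvh} used these inequalities to locate other spectral transitions.

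\paragraph*{No learner does better.}
The layer \eqref{eq:layer} ignores correlations that pass through masked sites, and it uses a single estimate of the couplings. Our second result shows that neither costs anything in the limit.

\begin{theorem}\label{thm:opt}
Consider the model \eqref{eq:potts} in the limit \eqref{eq:limit}, with any $\alpha,\gamma,\beta>0$, and let $k/L\to t\in[0,1)$. Over all learning procedures, with no restriction on architecture or running time,
\begin{equation}\label{eq:curve}
\inf\EE\,\epsilon_g=\log C-\frac{t\beta^2}{2}\,
\frac{\big[(x^2-\gamma^2)_+\big]^2}{x^2(x+1)(x+\gamma^2)}+o(1).
\end{equation}
Moreover, over all estimators $\hat W$ of the couplings, $\inf\EE|\hat W-J\otimes U|^2\to1-q_Jq_U$. The expectations are over $J$, $U$ and the training set.
\end{theorem}

The proof is an area argument of the kind used in coding theory and sparse principal component analysis~\cite{measson,deshpande}. The better a learner predicts the next sentence, the less information that sentence carries about the couplings. Summing over the training set, good predictions thus bound the total information from above. On the other hand, the accuracy reached in Theorem~\ref{thm:alg} bounds it from below. For the curve \eqref{eq:curve} the two bounds meet as $\alpha\to\infty$, so the curve cannot be improved at any finite $\alpha$.

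\paragraph*{The number of sentences needed to learn.}
Equation~\eqref{eq:curve} has three consequences.

First, the onset of learning is set by the vocabulary. The optimal loss stays at $\log C$ until $M=C/\beta^2$ and then leaves this value quadratically. Longer sentences do not move the threshold, although each of them contains more words. Setting $\gamma=0$ in the formula, which makes the cost of learning $U$ negligible, gives $q_Jq_U=x/(1+x)$ and no threshold.

Second, the attention map can be learned long before the loss improves. At $M=2C/\beta^2$ we have $q_J=3\gamma/(4\gamma+2)$ and $q_U=3/(2\gamma+4)$. For large $\gamma$, the squared overlap of the attention map with $J$ is close to $3/4$, while the best possible gain in loss is of order $1/\gamma$.

Third, for large $\alpha$ the loss approaches $\log C-t\beta^2/2$ with an excess of about $t(1+\gamma^2)/(2\alpha)$. This is $t$ times the number of parameters, $(L^2+C^2)/2$, divided by the number of training words.

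\paragraph*{Concluding perspectives.}
We have found the optimal learning curve of the generalized Potts model with Gaussian couplings and an extensive vocabulary, and one attention layer that attains it. The same matrices $A$ and $V$ serve at every masking rate, and additional layers cannot improve on them when a positive fraction of the words is masked.

The results have three limits. For a single masked word we prove that \eqref{eq:curve} is achievable, but our lower bound needs $t<1$. We analyze the weights \eqref{eq:weights}, and make no claim about the global minimizer of the training loss or about the interpolation peak seen in Ref.~\cite{rende}. Finally, the entropy $\log C$ per site keeps the model paramagnetic at every fixed $\beta$, so the strongly conserved sequences simulated in Ref.~\cite{rende} lie outside our regime. A natural next step is to look for the corresponding thresholds for many-body interactions, which deep factored attention has been observed to learn in order of increasing degree~\cite{rende2}.

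\clearpage
\appendix
\section*{Supplemental material}

We write $Q$ for the uniform law on sentences. Constants $K$ may change from line to line and depend on $\alpha,\beta,\gamma$. A quantity is \emph{negligible} if it decays faster than every power of $L$. The \emph{multiplicity} of a color in a sentence is the number of sites that carry it. Inequalities are meant for large $L$.

\section{The Potts measure at large vocabulary}

\subsection{Free energy and rare events}

Consider the system \eqref{eq:potts} on $n$ of the $L$ sites, with the same couplings. Let $Z=\EE_Qe^{H}$, and let $\langle\cdot\rangle$ be the Gibbs average over independent copies $s,s',\dots$.

\begin{lemma}\label{lem:transfer}
Fix $\zeta\in(0,1)$. With probability $1-O(1/L)$ over $U$, the following hold for $L-4\le n\le L$.
\begin{enumerate}
\item[(a)] $|\log Z-\beta^2L/4|\le L^\zeta$, except with negligible probability over $J$.
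\item[(b)] If a set $\cE$ of pairs $(s,s')$ does not depend on $J$ and $Q^{\otimes2}(\cE)\le e^{-L^\zeta}$, then $\EE_J\langle\one_\cE\rangle$ is negligible.
\end{enumerate}
\end{lemma}

The plain second moment fails at large $\beta$, because sentences that repeat a few colors can exploit the largest entries of $U$. We therefore work on the set $\cG_\delta$ of sentences with all multiplicities at most $L^\delta$, and treat the others separately. Here $\delta$ is small, and constants multiplying $\delta$ in an exponent do not depend on it.

\paragraph{Typical color matrices.}
Let $U^{(2)}_{ab}=U_{ab}^2-1$ and $\varepsilon_0=L^{-1/2}\log L$. Fix $\varepsilon>0$, to be chosen in terms of $\delta$, and let $r=\lceil6/\varepsilon\rceil$. With probability $1-O(1/L)$:
\begin{enumerate}
\item[(U1)] $\|U\|\le3\sqrt C$, $\|U^{(2)}\|\le4\sqrt C$, and $\max U_{ab}^2\le7\log C$.
\item[(U2)] All row averages of $U$ and $U^{(2)}$ are at most $\varepsilon_0$ in modulus, and $|\av_{ab}U^{(2)}_{ab}|\le\varepsilon_0^2$.
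\item[(U3)] $\av_b\exp(U_{ab}^2/16)\le2$ for every $a$.
\item[(U4)] There are no $2r$ distinct colors $a_1,\dots,a_r,b_1,\dots,b_r$ with $U_{a_pb_q}^2>\varepsilon\log C$ for all $p,q$.
\end{enumerate}
The first two are standard bounds for Wigner matrices and independent sums. The third follows from a sixth-moment bound, since $\EE e^{U_{ab}^2/16}<1.1$. The fourth fails with probability at most $C^{2r-\varepsilon r^2/2}$. We fix such a $U$ and put $\Gamma=U^\top U/C$, so that $\|\Gamma\|\le9$ and $\|\Gamma\|_F^2\le81C$.

\paragraph{Exponential moments.}
Define
\[
S_1(s)=\frac1L\sum_{i<j}U^{(2)}(s_i,s_j),\qquad S_2(s,s')=\frac1L\sum_{i<j}U(s_i,s_j)U(s_i',s_j').
\]
Gaussian integration gives
\begin{equation}\label{eq:annealed}
\EE_Je^{H(s)}=e^{\beta^2n(n-1)/4L+\beta^2S_1/2},\qquad
\EE_Je^{H(s)+H(s')}=\EE_Je^{H(s)}\;\EE_Je^{H(s')}\;e^{\beta^2S_2}.
\end{equation}
We claim that for fixed $u>0$ and every $n\le L$, with $K$ depending on $u$,
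\begin{equation}\label{eq:expmom}
\EE_Q\big[\one_{\cG_\delta}e^{uS_1}\big]\le e^{L^{K\delta}},\qquad
\EE_{Q^{\otimes2}}\big[\one_{\cG_\delta\times\cG_\delta}e^{uS_2}\big]\le e^{L^{K\delta}} .
\end{equation}
Both sums have the form $L^{-1}\sum_{i<j}\kappa(y_i,y_j)$, with $y_i=s_i$ or $y_i=(s_i,s'_i)$. A uniformly random set of sites $I$ splits each pair with probability $1/2$. By Jensen's inequality, it suffices to fix $I$ and replace the exponent by $\sum_{i\in I}\phi(y_i)$, where
\[
\phi(y)=\frac{2u}{L}\sum_{j\notin I}\kappa(y,y_j).
\]
We keep the constraint on multiplicities only outside $I$. By Jensen's inequality and (U3), every color $a$ then satisfies
\[
\frac1L\sum_{j\notin I}U(a,s_j)^2\le16\log(1+2L^{\delta}C/L).
\]
Hence $e^{|\phi|}\le L^{K\delta}$ for both kernels. Since $e^\phi\le1+\phi+e^{|\phi|}\phi^2$, integrating over the sites of $I$ gives at most $\exp(|I|\av\phi+L^{K\delta}L\av\phi^2)$.

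For the first kernel, the vector of multiplicities has squared length at most $L^{1+\delta}$, so (U1) gives $L\av\phi^2\le KL^\delta$. For the second,
\[
L\av\phi^2=\frac{4u^2}{L}\sum_{j,l\notin I}\Gamma(s_j,s_l)\Gamma(s_j',s_l')\le\frac{4u^2}{L}L^{2\delta}\|\Gamma\|_F^2\le KL^{2\delta}.
\]
By (U2), $|I|\av\phi\le2uL\varepsilon_0^2$ for the second kernel. For the first, $|I|\av\phi$ is a sum of at most $L$ independent terms, each bounded by $2u\varepsilon_0$ and of mean at most $2u\varepsilon_0^2$. Its exponential moment is at most $e^{K\log^2L}$ by Hoeffding's lemma. This proves \eqref{eq:expmom}.

\paragraph{Lower bound on the partition function.}
We follow an argument of Talagrand~\cite{talagrand}. Let $Z_0=e^{\beta^2L/4}$ and $Z_\delta=\EE_Q[\one_{\cG_\delta}e^H]$. The function $\log Z_\delta$ is convex in the standard Gaussian vector $\sqrt L J$. Its squared gradient is $\Phi=\beta^2\langle S_2\rangle_\delta$, where the Gibbs average is restricted to $\cG_\delta$.

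Since $Q(\cG_\delta^c)$ is negligible, Jensen's inequality and (U2) give $\EE_JZ_\delta\ge Z_0e^{-L^\delta}$. By \eqref{eq:annealed}, \eqref{eq:expmom} and H\"older's inequality,
\[
\EE_JZ_\delta^2\le\EE_J\big[Z_\delta^2e^{\Phi}\big]\le\EE_J\big[Z_\delta^2\langle e^{\beta^2S_2}\rangle_\delta\big]\le e^{\ell}(\EE_JZ_\delta)^2,\qquad \ell=L^{K\delta}.
\]
The event $Z_\delta\ge\EE_JZ_\delta/2$ has probability at least $e^{-\ell}/4$, by the Paley--Zygmund inequality. Its intersection with $\{\Phi>3\ell\}$ has probability at most $4e^{-2\ell}$. So the set on which $Z_\delta\ge\EE_JZ_\delta/2$ and $\Phi\le3\ell$ has probability at least $e^{-\ell}/8$. By Gaussian concentration, $\sqrt LJ$ lies within distance $K\sqrt\ell$ of this set with probability at least $1-e^{-\ell}$. Convexity then gives, except with negligible probability,
\begin{equation}\label{eq:lowerZ}
Z\ge Z_\delta\ge Z_0\exp(-L^{K_1\delta}).
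\end{equation}

\paragraph{A uniform bound on the energy.}
Except with negligible probability,
\begin{equation}\label{eq:maxH}
\max_sH(s)\le4\beta\sqrt\varepsilon\,L\log C .
\end{equation}
Fix a small $\eta>0$. At most $1/\eta$ colors have multiplicity above $\eta L$. On the event $\|J\|\le3$, the pairs involving one such color contribute at most $3\beta L\sqrt{7\log C}$. Together these colors contribute $o(L\log C)$.

For the other colors, let $\pi_a\le\eta$ be the multiplicity divided by $L$, and let $d=\sum_{ab}\pi_a\pi_b\one[U_{ab}^2>\varepsilon\log C]$. Two applications of H\"older's inequality show that the $2r$-tuples with all $r^2$ squared entries above $\varepsilon\log C$ have total $\pi$-weight at least $d^{r^2}$. By (U4) each of them repeats a color, so $d^{r^2}\le4r^2\eta$. Choose $\eta$ so that this forces $7d\le\varepsilon$. For each $s$, the remaining part of $H(s)$ is then a centered Gaussian with variance at most $2\varepsilon\beta^2L\log C$. It exceeds $3\beta\sqrt\varepsilon L\log C$ with probability at most $C^{-2L}$. A union bound over $s$ proves \eqref{eq:maxH}.

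\paragraph{Removing the truncation.}
Call a site \emph{heavy} if its color has multiplicity above $L^\delta$. If there are $h$ heavy sites, they use at most $hL^{-\delta}$ colors. The total $Q$-weight of the choices of these sites and of their colors is at most
\begin{equation}\label{eq:heavy}
\binom Lh\,C^{hL^{-\delta}}\Big(\frac{hL^{-\delta}}{C}\Big)^h\le(KL^{-\delta})^h .
\end{equation}
Let $c=\delta/(8\beta^2)$, and choose $\varepsilon$ with $4\beta\sqrt\varepsilon<c\delta/4$. By \eqref{eq:maxH} and \eqref{eq:heavy}, sentences with $h\ge cL$ contribute at most $1$ to $Z$.

For $h<cL$, fix the heavy sites and their colors, and use $\EE_Je^H=\exp[(\beta^2/2L)\sum_{i<j}U(s_i,s_j)^2]$. Pairs of heavy sites give a factor of at most $L^{\delta h/4}$, by (U1). We separate the other two kinds of pairs by the Cauchy--Schwarz inequality. Pairs with no heavy site give at most $Z_0\exp(L^{K\delta})$, by \eqref{eq:expmom}. Pairs with one heavy site give at most
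\[
\max_a\Big(\av_be^{\beta^2hU_{ab}^2/L}\Big)^{L/2}\le2^{8\beta^2h},
\]
by H\"older's inequality and (U3), since $\beta^2h/L\le1/16$. With \eqref{eq:heavy}, sentences with exactly $h$ heavy sites contribute at most $Z_0\exp(L^{K\delta}-h)$ to $\EE_JZ$.

Take $K_2$ larger than this $K$, than $K_1$ and than $1$, and sum over $h\ge L^{K_2\delta}$. Markov's inequality and \eqref{eq:lowerZ} show that the complement of $\cG'=\cG_{K_2\delta}$ has negligible expected Gibbs mass. On $\cG'$, equations \eqref{eq:annealed} and \eqref{eq:expmom} with H\"older's inequality give
\[
\EE_J\big[Z\langle\one_{\cG'}\rangle\big]\le Z_0e^{L^{K\delta}},\qquad
\EE_J\big[Z^2\langle\one_{\cE\cap(\cG'\times\cG')}\rangle\big]\le Z_0^2\,e^{L^{K\delta}}\,Q^{\otimes2}(\cE)^{1/4}.
\]
For $\delta$ small enough in terms of $\zeta$, these bounds and \eqref{eq:lowerZ} prove Lemma~\ref{lem:transfer}. \qed

\subsection{Marginals by the cavity method}

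Let $f_S$ be the density of the marginal of $P$ on a set of sites $S$, relative to the uniform law. Let $\Pi$ be the orthogonal projection that removes the row and column averages of a $C\times C$ matrix.

\begin{lemma}\label{lem:good}
With probability tending to one, $(J,U)$ is \emph{good}, meaning that $|J|$, $|U|$ and $|\Pi U|$ are $1+o(1)$ and:
\begin{enumerate}
\item[(P1)] $\sup|f_S-1|\le L^{-1/5}$ for every set $S$ of at most four sites;
\item[(P2)] $\sum_{i<j}|\Pi f_{ij}-\beta J_{ij}\Pi U|^2\le L^{0.9}$;
\item[(P3)] $\sum_j\EE_P\av_a\big(C\,P(s_j=a\mid s_{\setminus j})\big)^2\le L\sqrt{\log L}$;
\item[(P4)] $P(\cG_{0.02}^c)\le L^{-100}$.
\end{enumerate}
Moreover, $\EE\,\KL(P\|Q)\le\beta^2L/4+o(L)$.
\end{lemma}

\paragraph{Overlaps.}
The statement on norms is the law of large numbers. Fix $U$ as in Lemma~\ref{lem:transfer}, with $\zeta=0.01$. For two copies of a system of $n\ge L-4$ sites, put
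\[
w_a=\frac1L\sum_jU(a,s_j)^2,\qquad O_{ab}=\frac1L\sum_jU(a,s_j)U(b,s_j').
\]
Outside a set of negligible $\EE_J\langle\cdot\rangle$-probability, $s\in\cG_{0.02}$ and, for all $a,b$,
\begin{equation}\label{eq:overlaps}
|w_a-1|\le L^{-0.48},\qquad|O_{ab}|\le L^{-0.48},\qquad|\av_aO_{aa}|\le L^{-0.96},\qquad|\av_{ab}O_{ab}|\le\varepsilon_0^2 .
\end{equation}
By Lemma~\ref{lem:transfer}(b), it is enough to check that these fail with $Q^{\otimes2}$-probability at most $e^{-L^{\zeta}}$. For the multiplicities this is a binomial tail bound, which also yields (P4). The first two bounds in \eqref{eq:overlaps} follow from Hoeffding's inequality, (U1) and (U2). The third follows from Bernstein's inequality, because $L\av_aO_{aa}=\sum_j\Gamma(s_j,s'_j)$ has bounded terms, bounded mean and bounded variance. The fourth always holds, by (U2). In the Gaussian moments computed below, the exceptional set contributes a negligible amount, since these moments are polynomially bounded by (U1).

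\paragraph{Marginals of at most four sites.}
Let $\langle\cdot\rangle$ now refer to the system without $S$. For $i\in S$, put $h_i(a)=\beta\sum_{j\notin S}J_{ij}U(a,s_j)$. Then
\begin{equation}\label{eq:cavity}
f_S(\mathbf a)\propto\exp\Big(\beta\sum_{i<j\in S}J_{ij}U(a_i,a_j)\Big)\,\xi(\mathbf a),\qquad
\xi(\mathbf a)=\langle F\rangle,\quad F=\prod_{i\in S}e^{h_i(a_i)-\beta^2/2}.
\end{equation}
The couplings between $S$ and its complement are independent of $\langle\cdot\rangle$. Write $\EE'$ for the average over them. For any set $\mathcal T$ of copies,
\[
\EE'\prod_{r\in\mathcal T}F_r=\prod_{r\le r'\in\mathcal T}e^{c_{rr'}},\qquad
c_{rr}=\frac{\beta^2}2\sum_{i\in S}(w^r_{a_i}-1),\qquad c_{rr'}=\beta^2\sum_{i\in S}O^{rr'}_{a_ia_i}\quad(r<r').
\]
By inclusion--exclusion, $\EE'\prod_{r=1}^{2p}(F_r-1)$ is the sum of $\prod_{\rm edges}(e^{c_{rr'}}-1)$ over the graphs on $2p$ vertices, loops allowed, in which every vertex meets an edge. Such a graph has at least $p$ edges. Hence \eqref{eq:overlaps} gives $\EE_J(\xi-1)^{2p}\le K_pL^{-0.48p}$.

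Taking $p$ large and using a union bound, $|\xi-1|\le L^{-0.22}$ for all $S$ and $\mathbf a$ with probability tending to one. The same holds for the event $\max|J_{ij}U_{ab}|\le KL^{-1/2}\log L$. With \eqref{eq:cavity}, this proves (P1).

\paragraph{Pair correlations.}
For $S=\{i,j\}$, expanding \eqref{eq:cavity} on these events gives
\[
|\Pi f_{ij}-\beta J_{ij}\Pi U|\le2|\Pi\xi|+L^{-0.6}.
\]
The operator $\Pi$ centers the two factors of $F$ separately, and these factors involve independent couplings. Therefore
\[
\EE'|\Pi\xi|^2=\Big\langle\big(\av_a\chi_{aa}-\av_{ab}\chi_{ab}\big)^2\Big\rangle,\qquad
\chi_{ab}=\exp\Big[\beta^2\Big(\frac{w_a-1}2+\frac{w_b'-1}2+O_{ab}\Big)\Big].
\]
Expand the exponential. The constant term and the terms linear in $w-1$ and $w'-1$ cancel in the difference. All other terms are $O(L^{-0.96})$, by \eqref{eq:overlaps}. So $\EE_J|\Pi\xi|^2\le KL^{-1.92}$, and Markov's inequality gives (P2).

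\paragraph{Conditionals and entropy.}
Take $S=\{j\}$, $h=h_j$ and $\bar h=\av_ah(a)$. By Jensen's inequality, the $j$th term in (P3) is
\[
\frac{\langle\av e^{2h}/\av e^{h}\rangle}{\langle\av e^h\rangle}\le\big\langle\av_ae^{2h(a)-\bar h-\bar h'}\big\rangle ,
\]
where the prime refers to a second copy. Under $\EE'$ the exponent is a centered Gaussian with variance at most $\beta^2(2\sqrt{w_a}+2\varepsilon_0)^2$. The expected value of the term is thus bounded, and Markov's inequality gives (P3).

Finally, $\KL(P\|Q)=\EE_PH-\log Z(\beta)$. By convexity, $\eta\,\EE_PH\le\log Z((1+\eta)\beta)-\log Z(\beta)$ for $\eta>0$. Lemma~\ref{lem:transfer}(a) at these two temperatures gives $\KL(P\|Q)\le(1+\eta)\beta^2L/4+o(L)$ with probability $1-O(1/L)$. Since $\KL(P\|Q)\le L\log C$ always and $\eta$ is arbitrary, Lemma~\ref{lem:good} follows. \qed

\section{Analysis of the attention layer}

\subsection{The leading singular vectors}

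\paragraph{Matrix concentration.}
We use two results from Refs.~\cite{bbvh,bvh}. Let $X$ be a sum of independent centered $n_1\times n_2$ matrices, each of norm at most $R$. Put $d=n_1+n_2$ and $\sigma^2=\max(\|\EE XX^\top\|,\|\EE X^\top X\|)$. Let $v^2$ be the norm of the covariance matrix of the entries of $X$. With probability $1-O(1/d)$,
\begin{equation}\label{eq:norm}
\|X\|\le\|\EE XX^\top\|^{1/2}+\|\EE X^\top X\|^{1/2}+K\big[(v\sigma)^{1/2}+R^{1/3}\sigma^{2/3}+R\big]\log d .
\end{equation}
Let $\tilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. For $\operatorname{Im}z>0$, let $\mathsf G(z)$ be the solution with negative imaginary part of $\mathsf G=(z-\EE[\tilde X\mathsf G\tilde X])^{-1}$. Then
\begin{equation}\label{eq:resolvent}
\big\|\EE(z-\tilde X)^{-1}-\mathsf G(z)\big\|\le K\Big[\frac{R\sigma^2+R^3\log d}{(\operatorname{Im}z)^4}+\frac{v^2\sigma^2}{(\operatorname{Im}z)^5}\Big].
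\end{equation}
In both statements $K$ is universal. Each combines the comparison with a Gaussian matrix in Ref.~\cite{bvh} with the comparison of that matrix to its free model in Ref.~\cite{bbvh}.

\paragraph{Moments of one sentence.}
Fix a good $(J,U)$. In this subsection we use the Frobenius norm on $\bbV$, which has dimension $n_2=C(C-1)/2$, and the Euclidean norm on the $n_1=L(L-1)/2$ pairs $e=(i,j)$. Write $N=\sum_\mu T_{s^\mu}$, where $(T_sV)_e=V(s_i,s_j)$. Under $Q$, the entries of $T$ in orthonormal bases are centered and uncorrelated, with variance $C^{-2}$. Under $P$ we have five estimates.

(i) By (P2), $\EE T$ differs from the rank-one map $\beta C^{-2}J\otimes\Pi U$ by at most $L^{0.45}/C=o(M^{-1/2})$ in Frobenius norm.

(ii) By (P1), $\EE\sum_eV(s_i,s_j)^2=(1+o(1))\,n_1C^{-2}\|V\|_F^2$ uniformly in $V$. So $\EE T^\top T=n_1C^{-2}I+o(1)$ in operator norm.

(iii) For $e=(i,j)$ and $e'=(i',j')$ we have $(TT^\top)_{ee'}=(\Delta_{ii'}\Delta_{jj'}+\Delta_{ij'}\Delta_{ji'})/2$, where $\Delta_{ii'}=\one[s_i=s_{i'}]-1/C$. The mean modulus of this entry under $Q$ is $O(1)$, $O(1/C)$ or $O(1/C^2)$ when $e$ and $e'$ share two, one or no sites. These bounds have bounded row sums. By (P1), $\EE TT^\top=n_2C^{-2}I+O(L^{-1/5})$ in operator norm.

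(iv) If $V_e\in\bbV$ and $\sum_e\|V_e\|_F^2=1$, then (P1) gives
\[
\EE\Big(\sum_eV_e(s_i,s_j)\Big)^2\le C^{-2}+L^{-1/5}\Big(\sum_e\|V_e\|_F/C\Big)^2\le KL^{-1/5}.
\]

(v) The norm $\|T_s\|$ is at most the largest multiplicity in $s$. By (P4) we may set $T_s=0$ outside $\cG_{0.02}$. This leaves $N$ unchanged with probability tending to one, and preserves (i)--(iv).

Consequently,
\begin{equation}
\gamma\sqrt{2/M}\;N=\sqrt x\,u_1u_2^\top+X+o(1)
\end{equation}
in operator norm. Here $u_1$ and $u_2$ are the unit vectors along $J$ and $\Pi U$. The matrix $X$ is a sum of independent, identically distributed, centered matrices, with
\[
\EE XX^\top=\gamma^2I+o(1),\qquad\EE X^\top X=I+o(1),\qquad v=O(L^{-0.1}),\qquad R=O(L^{-0.48}).
\]

\paragraph{The resolvent of the noise.}
By \eqref{eq:norm}, $\|X\|\le1+\gamma+o(1)$ with probability tending to one. Let $g_1,g_2$ be the solutions vanishing at infinity of
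\[
g_1=(z-\gamma^2g_2)^{-1},\qquad g_2=(z-g_1)^{-1}.
\]
For large $\operatorname{Im}z$ the equation for $\mathsf G$ is a contraction, and $\operatorname{diag}(g_1I,g_2I)$ solves it up to $o(1)$. By \eqref{eq:resolvent}, the expected resolvent of $\tilde X$ is within $o(1)$ of this diagonal matrix.

The matrix elements of the resolvent between fixed unit vectors concentrate. To see this, remove one summand and apply the resolvent identity twice. The first-order change has mean square $O(v^2/M)$, and the remainder has mean square $O(R^2\sigma^2/M)$. By the Efron--Stein inequality the variance is $O(v^2+R^2\sigma^2)=o(1)$.

Let $\mathsf F(z)$ be the $2\times2$ compression of the resolvent to $(u_1,0)$ and $(0,u_2)$. By the norm bound and Vitali's theorem, $\mathsf F\to\operatorname{diag}(g_1,g_2)$ in probability, locally uniformly outside $[-1-\gamma,1+\gamma]$.

\paragraph{The outlier.}
The rest is the standard finite-rank computation~\cite{bgn}. Adding the signal changes $\mathsf F$ into $(I-\sqrt x\,\mathsf F\tau)^{-1}\mathsf F$, where $\tau=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. With $p=g_1g_2$, the limit of this matrix is
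\begin{equation}\label{eq:compress}
\frac1{1-xp}\begin{pmatrix}g_1&\sqrt x\,p\\ \sqrt x\,p&g_2\end{pmatrix}.
\end{equation}
We have $zg_1=1+\gamma^2p$ and $zg_2=1+p$, so $z^2=(1+\gamma^2p)(1+p)/p$. Thus $p$ decreases from $1/\gamma$ to $0$ as $z$ increases from $1+\gamma$. If $x>\gamma$, then $1-xp$ has a simple zero at the point $z_*>1+\gamma$ with $z_*^2=(x+1)(x+\gamma^2)/x$, and $p'(z_*)=-2z_*/(x^2-\gamma^2)$.

By Hurwitz's theorem, the perturbed matrix has an eigenvalue converging to $z_*$. By interlacing it has no other eigenvalue above $\|X\|$. Its unit eigenvector is the leading singular pair divided by $\sqrt2$. The products of overlaps therefore converge to twice the residue of \eqref{eq:compress} at $z_*$, which equals
\[
\begin{pmatrix}q_J&\sqrt{q_Jq_U}\\ \sqrt{q_Jq_U}&q_U\end{pmatrix}.
\]
Since the eigenvalue is isolated, the $o(1)$ perturbation does not affect this limit. This proves the first statement of Theorem~\ref{thm:alg}. \qed

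\subsection{From overlaps to the test loss}

The trained weights are correlated with $(J,U)$, so we need a bound that is uniform in the weights. Let $\mathcal W$ be the convex hull of $\{A\otimes V:A\in\cK_J,\,V\in\cK_U\}$, and let $W^*=\beta J\otimes U$. To an array $W$ we associate the logits
\[
h_i(a)=\sum_{j\in B}W_{ij}(a,s_j)-b_i(a),\qquad b_i(a)=\frac t2\sum_j\av_bW_{ij}(a,b)^2 .
\]

\begin{lemma}\label{lem:loss}
Fix $\lambda>0$. Uniformly over good $(J,U)$, over $W\in\lambda\mathcal W$ and over $0\le k\le L-1$, these logits have test loss
\[
\epsilon_g\le\log C-t\big[(W,W^*)-\tfrac12|W|^2\big]+o(1).
\]
\end{lemma}

\paragraph{The logit of the correct word.}
We have $\epsilon_g=\log C-\EE h_i(s_i)+\EE\log\av_ae^{h_i(a)}$. Each $W_{ij}$ lies in $\bbV$, and $|W|\le9\lambda$. By (P2), the attention term of $\EE h_i(s_i)$ is $t(W,W^*)+o(1)$. By (P1), $\EE b_i(s_i)=t|W|^2/2+o(1)$. It remains to show that $\EE\log\av_ae^{h_i(a)}\le o(1)$.

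\paragraph{The martingale part.}
Let $p_j$ be the conditional law of $s_j$ given $s_1,\dots,s_{j-1}$. For fixed $i$ and $a$, put $y_j=W_{ij}(a,s_j)$ and $\mu_j=(W_{ij}p_j)_a$. Decompose $h_i(a)=Y_i(a)+D_i(a)$, where the drift is $D_i(a)=\sum_{j\in B}\mu_j$. Then
\[
e^{Y_i(a)}=\Lambda\,e^{\Xi},\qquad\Lambda=\exp\sum_{j\in B}\big(y_j-\mu_j-y_j^2/2\big),\qquad\Xi=\frac12\sum_{j\in B}y_j^2-b_i(a).
\]
We have $|y_j|\le\lambda\omega^2/\sqrt L$, and $e^{y-y^2/2}\le1+y+|y|^3$ for small $y$. Successive conditioning gives $\EE\Lambda\le1+o(1)$. Hoeffding's lemma gives $\EE\Lambda^2\le e^{2\lambda^2\omega^4}=L^{o(1)}$.

The variable $\Xi$ is bounded by $\lambda^2\omega^4$. Under $Q$ and the random choice of $B$, it has mean zero and variance at most $L^{-1+o(1)}$. Each term of $\Xi^2$ involves at most two sites, so (P1) gives $\EE\,\Xi^2\le L^{-1/5+o(1)}$ under $P$. By the Cauchy--Schwarz inequality, uniformly in $i$ and $a$,
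\begin{equation}\label{eq:mart}
\EE e^{Y_i(a)}\le1+o(1),\qquad\EE e^{2Y_i(a)}\le L^{o(1)} .
\end{equation}

\paragraph{The drift.}
Let $d_i^2=\sum_aD_i(a)^2$. For any vectors $z_j$, a uniformly random set $B$ of given size satisfies $\EE\|\sum_{j\in B}z_j\|_2^2\le\|\sum_jz_j\|_2^2+\sum_j\|z_j\|_2^2$. For $W=\lambda A\otimes V$ with $A\in\cK_J$ and $V\in\cK_U$, this gives
\[
\sum_i\EE d_i^2\le2\lambda^2\|A\|^2\|V\|^2\sum_j\EE\|p_j\|_2^2\le162\,\lambda^2L\sqrt{\log L}.
\]
The last step uses (P3) and Jensen's inequality, since $p_j$ is a conditional average of $P(s_j=\cdot\mid s_{\setminus j})$. By convexity the same bound holds on all of $\lambda\mathcal W$.

If $d_i\le\frac14\log C$, we use $e^{D_i(a)}\le1+C^{1/4}|D_i(a)|$ and the Cauchy--Schwarz inequality. Otherwise we use $D_i(a)\le d_i\le4d_i^2/\log C$. In both cases,
\[
\log\av_ae^{h_i(a)}\le\log\Big[\av_ae^{Y_i(a)}+C^{-1/5}\big(\av_ae^{2Y_i(a)}\big)^{1/2}\Big]+\frac{4d_i^2}{\log C}.
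\]
Averaging, and using Jensen's inequality with \eqref{eq:mart}, proves Lemma~\ref{lem:loss}. \qed

\paragraph{End of the proof of Theorem~\ref{thm:alg}.}
Clip the entries of $J$ at $\omega/\sqrt L$. Clip those of $U$ at $\omega/4$ and apply $\Pi$. With probability tending to one, the results lie in $\cK_J$ and $\cK_U$, within distance $o(1)$ of $J$ and $U$.

Choose the common sign of $(\hat A,\hat V)$ so that both overlaps are positive. This does not change $A\otimes V$. Projection onto a convex set does not increase the distance to any of its points, so
\[
|A^\circ-J|^2\le|\sqrt{q_J}\hat A-J|^2+o(1)=1-q_J+o(1).
\]
Equivalently, $2(A^\circ,J)\ge|A^\circ|^2+q_J-o(1)$. It follows that $|A^\circ|\ge q_J/2-o(1)$ and $(A^\circ,J)/|A^\circ|\ge\sqrt{q_J}-o(1)$. The same argument applies to $V^\circ$. Thus $W=A\otimes V$ lies in $\lambda\mathcal W$ for a fixed $\lambda$, with $|W|^2=\beta^2q_Jq_U$ and $(W,W^*)\ge\beta^2q_Jq_U-o(1)$. Lemma~\ref{lem:loss} gives the stated loss. \qed

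\section{Optimality of the learning curve}

\paragraph{The optimal gain.}
Let $\theta=(J,U)$, let $\cD_M$ denote the first $M$ training sentences, and write $m(x)=q_Jq_U$. The smallest expected test loss is a conditional Shannon entropy. It equals $\log C-G(M,k)$, where
\[
G(M,k)=\log C-\operatorname{Ent}(s_i\mid s_B,i,B,\cD_M).
\]
The gain $G$ is nonnegative, and nondecreasing in both $M$ and $k$. For $x\ge0$ and $0\le t<1$, put
\[
G_L(x,t)=G\big(\lfloor xL/\beta^2\rfloor,\lfloor tL\rfloor\big),\qquad G_\infty(x,t)=\tfrac12t\beta^2m(x).
\]
Replacing a predictor $\hat p$ by $(1-\eta)\hat p+\eta/C$ raises its loss by at most $-\log(1-\eta)$ and caps it at $\log(C/\eta)$. This turns the bound of Theorem~\ref{thm:alg} into a bound in expectation. Hence
\begin{equation}\label{eq:liminf}
\liminf_LG_L(x,t)\ge G_\infty(x,t)\qquad\text{for all }x,t.
\end{equation}

\paragraph{The information in the training set.}
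Revealing the words of a new sentence in uniformly random order gives $L\log C-\operatorname{Ent}(s\mid\cD_M)=\sum_{k=0}^{L-1}G(M,k)$. The mutual information therefore satisfies
\begin{equation}\label{eq:chain}
I(\theta;\cD_{M_1})=M_1\,\EE\,\KL(P\|Q)-\sum_{M<M_1}\sum_{k=0}^{L-1}G(M,k).
\end{equation}
Fix $x_1>\gamma$ and take $M_1=\lceil x_1L/\beta^2\rceil$. In the next two formulas, $q_J$ and $q_U$ are evaluated at $x_1$.

Given $\cD_{M_1}$ and one bit for the common sign, Theorem~\ref{thm:alg} provides estimates $\sqrt{q_J}\hat A$ and $\sqrt{q_U}\hat V$. They recover the $n_1$ off-diagonal entries of $\sqrt LJ$ and the $n_2$ off-diagonal entries of $U$ with average mean square errors at most $1-q_J+o(1)$ and $1-q_U+o(1)$. Convergence in mean follows from uniform integrability, as the estimates have fixed norm. The entries are independent standard Gaussians, and Gaussians maximize differential entropy at a given second moment. Therefore
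\begin{equation}\label{eq:rate}
I(\theta;\cD_{M_1})\ge-\frac{L^2}4\big[\log(1-q_J)+\gamma^2\log(1-q_U)\big]-o(L^2).
\end{equation}

\paragraph{The two areas agree.}
We have the identity
\begin{equation}\label{eq:area}
\int_0^{x_1}\big(1-m(x)\big)\,dx=\frac{\gamma^2}{x_1}-\log(1-q_J)-\gamma^2\log(1-q_U).
\end{equation}
To check it, note that for $x\ge\gamma$ the overlaps \eqref{eq:q} satisfy
\[
1-q_J=\frac1{1+xq_U},\qquad1-q_U=\frac1{1+xq_J/\gamma^2},\qquad(1-q_J)(1-q_U)=\frac{\gamma^2}{x^2}.
\]
The right side of \eqref{eq:area} is thus the value at $x_1$ of
\[
x(1-q_J)(1-q_U)+\log(1+xq_U)+\gamma^2\log(1+xq_J/\gamma^2).
\]
This expression is stationary in $q_J$ and $q_U$, so its total derivative in $x$ is its partial derivative, $1-q_Jq_U$. Both sides of \eqref{eq:area} equal $\gamma$ at $x_1=\gamma$.

Combining \eqref{eq:chain}--\eqref{eq:area} with the bound on $\EE\,\KL(P\|Q)$ in Lemma~\ref{lem:good} gives
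\begin{equation}\label{eq:budget}
\limsup_L\int_0^{x_1}\!\!\int_0^1\big(G_L-G_\infty\big)\,dt\,dx\le\frac{\beta^2\gamma^2}{4x_1}.
\end{equation}

\paragraph{The lower bound on the loss.}
Suppose that along a subsequence with $\beta^2M/L\to x_0$ and $k/L\to t_0<1$ we had $G(M,k)\ge G_\infty(x_0,t_0)+\eta$, with $\eta>0$. The function $G$ is monotone and $G_\infty$ is continuous. Hence $G_L\ge G_\infty+\eta/2$, eventually along this subsequence, on a fixed rectangle of area $a_0>0$ on which $x>x_0$ and $t>t_0$. On the rest of the domain we use \eqref{eq:liminf} and Fatou's lemma. Then \eqref{eq:budget} gives $\eta a_0/2\le\beta^2\gamma^2/(4x_1)$ for all large $x_1$, which is impossible. The matching lower bound on $G(M,k)$ follows from \eqref{eq:liminf} and monotonicity. This proves \eqref{eq:curve}.

\paragraph{The lower bound on the reconstruction error.}
By Theorem~\ref{thm:alg}, the estimator $\sqrt m\,\hat A\otimes\hat V$ has mean square error $1-m+o(1)$. Suppose that some estimator had error at most $1-m-\eta$ along a subsequence.

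Let $W^\circ$ be $\beta$ times the tensor product of the projections of $J$ and $U$ onto $\cK_J$ and $\cK_U$. By the clipping argument above and uniform integrability, $\EE|W^\circ-W^*|^2\to0$. The posterior mean $\bar W=\EE[W^\circ\mid\cD_M]$ lies in $\beta\mathcal W$. Since it is the best estimator of $W^\circ$, it satisfies $\EE|\bar W-W^*|^2\le\beta^2(1-m-\eta)+o(1)$. Equivalently,
\[
\EE\big[(\bar W,W^*)-\tfrac12|\bar W|^2\big]\ge\tfrac12\beta^2(m+\eta)-o(1).
\]
The bracket has bounded second moment, so pairs $(J,U)$ that are not good contribute $o(1)$ to it. Apply Lemma~\ref{lem:loss} to $\bar W$ with $k=\lfloor L/2\rfloor$, and mix with the uniform predictor as before. The resulting expected gain is at least $\beta^2(m+\eta)/4-o(1)$, which contradicts \eqref{eq:curve}. This completes the proof of Theorem~\ref{thm:opt}. \qed

\end{document}
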